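# Self-Tuning and Its Limits for the Exponential Mechanism in Functional PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Awan, Kenney, Reimherr and Slavković proposed an $\epsilon$-differentially private mechanism for functional principal components whose base measure is the span of $k$ Gaussian processes with covariance $\Sigma$. They proved no accuracy bound for it, and asked how $\Sigma$ could be tuned. We bound the variance it loses, from above and below, by criteria for ridge-smoothed PCA in which an oracle tunes each component after seeing the data. The bounds hold for every database and covariance of rank at least $k$, have absolute constants, and need no eigengap. When the eigenvalues of $\Sigma$ decay polynomially, they match up to a factor depending on $\Sigma$ and an additive $kr/\epsilon$, where $r$ counts the sample eigenvalues above half the $k$th.

We then determine what the choice of $\Sigma$ cannot achieve, for fixed $k$, bounded records and an eigengap proportional to $n$. At fixed $\epsilon$, no fixed $\Sigma$ of infinite rank gives noise of order $n^{-1/2}$. For one component of bounded variation and $\epsilon\le1$, the worst-case squared error has order $(n\epsilon)^{-1/2}$ with the best $\Sigma$, $(n\epsilon)^{-2/3}$ with the best base measure, and $(n\epsilon)^{-1}$ with the best private mechanism.

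## 1 Introduction

The exponential mechanism of McSherry and Talwar (2007) achieves *Differential Privacy* (DP) by tilting a base measure that is fixed before the data are seen. For principal components in $\mathbb R^m$, the uniform measure on subspaces is the natural choice. A function space has no uniform measure, so the choice becomes a statistical decision.

For functional principal component analysis (FPCA), Awan et al. (2019) take the law $\nu_\Sigma$ of the projection onto the span of $k$ independent $N(0,\Sigma)$ processes. They release a projection drawn from
$$
\mu_X(dP)\propto\exp\Big\{\frac\epsilon2\sum_{i=1}^n\|PX_i\|^2\Big\}\,\nu_\Sigma(dP). \tag{1}
$$
They prove that (1) is private and study it numerically. Their central limit theorem, which gives noise of order $n^{-1/2}$, requires a strongly concave objective and does not cover (1). They close by asking how $\Sigma$ might be learned privately, drawing particular attention to its scale.

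In this paper we determine how accurate (1) is and how far it can be improved. Our main result, Theorem 3.3, is a lower bound on each individual database. Together with the upper bound of Theorem 3.2, it shows that for polynomially decaying $\Sigma$ the mechanism performs like smoothed PCA with $k$ optimally chosen smoothing parameters. The lengths of the Gaussian processes, which the projection discards, serve as tuning parameters at no cost in privacy.

The lower bound also limits every choice of $\Sigma$. Fix $k$ and $\epsilon$, and consider bounded records with an eigengap proportional to $n$. No fixed $\Sigma$ of infinite rank admits a central limit theorem at rate $\sqrt n$. For $k=1$, no fixed $\Sigma$ matches the best base measure on all Sobolev classes at once. The table gives the optimal worst-case squared distance to the non-private component on such databases, for $k=1$, $\epsilon\le1$ and large $n\epsilon$.

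| Leading eigenfunction | Best $\Sigma$ in (1) | Best base measure in (1) | Best $\epsilon$-DP mechanism |
|---|---|---|---|
| Sobolev, order $\beta$ | $(n\epsilon)^{-2\beta/(2\beta+1)}$ | $(n\epsilon)^{-2\beta/(2\beta+1)}$ | $(n\epsilon)^{-2\beta/(\beta+1)}$ |
| Bounded variation | $(n\epsilon)^{-1/2}$ | $(n\epsilon)^{-2/3}$ | $(n\epsilon)^{-1}$ |

**Related Work:** Chaudhuri et al. (2013) and Kapralov and Talwar (2013) analyze the exponential mechanism for PCA with a uniform base measure. The sharpest analysis we know is that of Yun and Dudeja (2025), who find the exact high-dimensional limit of the error for the uniform measure, fixed $k$ and a spectral gap. These results do not apply to $\nu_\Sigma$ in a function space, for which we know of no earlier error bound. Reimherr and Awan (2019) obtain negligible noise in finite dimensions by replacing the objective with the norm of its gradient. Lin and Reimherr (2024) and Chen et al. (2026) study additive noise for functional means.

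In finite dimensions, $\nu_\Sigma$ is the matrix angular central Gaussian law (Chikuse, 1990), which Jauch et al. (2021) use as a prior for FPCA. The closest statistical precedent is Szabó et al. (2013). They show, in the white noise model, that explicitly fitting the scale of a Gaussian prior adapts to smoothness up to a saturation point. The suboptimality of Gaussian priors for spatially inhomogeneous functions is also known in that model (Agapiou and Wang, 2024).

Our oracle criterion is a version of the penalized approximation of Huang et al. (2008). The log-determinant in our upper bound is familiar from Gaussian process prediction (Seeger et al., 2008). The lower bound uses integration by parts in the manner of Stein (1981), applied to a ridge smoother whose parameters depend on the Gaussian processes themselves. The benchmarks in Section 5 use standard packing arguments (Yang and Barron, 1999; Hardt and Talwar, 2010).

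**Organization:** Section 2 fixes notation. Section 3 proves the upper and lower bounds, and Section 4 applies them to the choice of $\Sigma$. Section 5 treats other base measures and objectives. Section 6 lists what remains open.

## 2 Differential Privacy and Principal Components

Let $\mathcal H$ be a real, separable, infinite dimensional Hilbert space. Finite dimensional problems are covered by embedding. A database $X=(X_1,\dots,X_n)$ consists of records in the unit ball of $\mathcal H$. Two databases are *adjacent* if they differ in one record.

**Definition 2.1** (Dwork et al., 2006). Probability measures $\{\mu_X\}$ satisfy $\epsilon$-DP if $\mu_X(B)\le e^\epsilon\mu_{X'}(B)$ for all measurable $B$ and adjacent $X,X'$.

**Proposition 2.2** (McSherry and Talwar, 2007). *Let $\nu$ be a probability measure, and let $\xi_X$ be bounded measurable functions with $|\xi_X-\xi_{X'}|\le\Delta$ for adjacent $X,X'$. The measures with $\nu$-densities proportional to $\exp\{\epsilon\xi_X/(2\Delta)\}$ satisfy $\epsilon$-DP.*

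For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm. We identify $X$ with the map $z\mapsto\sum_iz_iX_i$ from $\mathbb R^n$ to $\mathcal H$. Let $S=XX^*$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and an orthonormal eigenbasis $u_j$. Thus $\operatorname{tr}S\le n$.

For $k\le n$, let $\mathscr P_k$ be the set of orthogonal projections of rank $k$, and let $\hat P$ project onto $u_1,\dots,u_k$. We measure error by the lost variance and by the subspace distance,
$$
R(P)=\sum_{j\le k}\lambda_j-\operatorname{tr}(SP),\qquad d(P,P')^2=\tfrac12\|P-P'\|^2 .
$$
We write $d$ for $d(P,\hat P)$. Since $\operatorname{tr}P=k$, we have $d^2=\sum_{j\le k}\|(I-P)u_j\|^2=\sum_{j>k}\|Pu_j\|^2$ and
$$
R(P)=\sum_{j\le k}(\lambda_j-\lambda_k)\|(I-P)u_j\|^2+\sum_{j>k}(\lambda_k-\lambda_j)\|Pu_j\|^2. \tag{2}
$$
In particular,
$$
(\lambda_k-\lambda_{k+1})\,d^2\le R\le\lambda_1d^2. \tag{3}
$$

Throughout, $\Sigma$ is a positive semidefinite trace class operator of rank at least $k$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and eigenvectors $e_j$. Expectation under (1) is written $\mathbb E$, or $\mathbb E_\epsilon$ when the budget varies. Put $Z(\epsilon)=\int e^{-\epsilon R/2}d\nu_\Sigma$. Then $\mathbb Ee^{\epsilon R/2}=1/Z$, so Jensen's inequality and differentiation of $\log Z$ give
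$$
\mathbb E_\epsilon R\le-\frac2\epsilon\log Z(\epsilon)=\frac1\epsilon\int_0^\epsilon\mathbb E_{\epsilon'}R\,d\epsilon'. \tag{4}
$$
The same holds for any other base measure.

## 3 Utility of the Exponential Mechanism

For $0<\tau<\infty$, define the ridge smoother, its degrees of freedom, and a log-determinant:
$$
K_\tau=\Sigma(\Sigma+\tau I)^{-1},\qquad D(\tau)=\operatorname{tr}K_\tau,\qquad L(\tau)=\sum_j\log(1+\sigma_j/\tau).
$$
All three are taken to be zero at $\tau=\infty$. Note that $D\le L$.

**Definition 3.1** (Oracle criterion). For $p\in\{D,L\}$, let
$$
J_p=\inf\sum_{i=1}^k\Big\{\lambda_i-\langle Xz_i,K_{\tau_i}Xz_i\rangle+\frac{p(\tau_i)}\epsilon\Big\},
$$
where the infimum is over orthonormal $z_1,\dots,z_k\in\mathbb R^n$ and $\tau_1,\dots,\tau_k\in(0,\infty]$.

To interpret this, fit components $h_i$ to the scores $z_i$ by minimizing $\|X-\sum_ih_iz_i^\top\|^2+\sum_i\tau_i\|\Sigma^{-1/2}h_i\|^2$. The first two terms in $J_p$ sum to the excess of this minimum over the residual of ordinary PCA. The last term charges for complexity.

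No result in this section uses the bound $\|X_i\|\le1$. Replacing $X$ by $\sqrt{\epsilon/2}\,X$ and the budget by $2$ leaves (1) unchanged and multiplies $R$ and $J_p$ by $\epsilon/2$. We may therefore take $\epsilon=2$ in the proofs.

**Theorem 3.2** (Upper bound). *For every $X$, $\Sigma$, $k$ and $\epsilon$, we have $\mathbb ER\le-(2/\epsilon)\log Z\le J_L$.*

*Proof.* Let $\epsilon=2$, and let $P$ project onto the span of independent $V_i\sim N(0,\Sigma)$. Fix $z_i,\tau_i$ and put $t_i=(2\tau_i)^{-1/2}$. The operator $\sum_it_iV_iz_i^\top$ maps into the range of $P$, so $\|(I-P)X\|\le\|X-\sum_it_iV_iz_i^\top\|$. Expanding the squares gives
$$
R(P)\le\sum_{i=1}^k\big\{\lambda_i-\|Xz_i\|^2+\|Xz_i-t_iV_i\|^2\big\}.
$$
A Gaussian integral in each eigendirection of $\Sigma$ shows that the mean of $\exp(-\|y-t_iV_i\|^2)$ is $\exp\{-\langle y,(I-K_{\tau_i})y\rangle-L(\tau_i)/2\}$. Independence gives $Z\ge e^{-J_L}$. Now apply (4). ∎

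**Theorem 3.3** (Lower bound). *Suppose $\lambda_k>0$, and let $r=\#\{j:\lambda_j>\lambda_k/2\}$. For every $\Sigma$, $\epsilon$ and $t>0$,*
$$
\mathbb ER\ge\frac{J_D}{140}-\frac{kr}\epsilon,\qquad
\mu_X\Big(R\le\frac{J_D}{280}-\frac{kr+2t}\epsilon\Big)\le e^{-t}.
$$

*Proof.* Let $\epsilon=2$. Regard $V=(V_1,\dots,V_k)$ as a map $\mathbb R^k\to\mathcal H$, let $P$ project onto its range, and tilt its Gaussian law by $e^{-R(P)}$. Then $P$ has law (1). We will extract smoothing parameters from $V$ and show that their cost in $J_D$ is controlled by $\mathbb ER$.

For $V$ of rank $k$, put $W=V(V^*V)^{-1}$, so that $VW^*=P$, and define
$$
\Lambda_0=W^*SW,\qquad\Lambda=W^*(S+kI)W,\qquad\Gamma=(I-P)SW.
$$
For a positive semidefinite $k\times k$ matrix $M$ with eigenpairs $(m_i,o_i)$, let
$$
q(M)=\sum_im_i\langle Vo_i,(I-K_{1/m_i})Vo_i\rangle,\qquad f(M)=\sum_iD(1/m_i).
$$
Both increase with $M$ in the semidefinite order. For $f$ this follows from monotonicity of eigenvalues. For $q$ it follows from
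$$
q(M)=\min_{h:\mathbb R^k\to\mathcal H}\big\{\|(V-\Sigma^{1/2}h)M^{1/2}\|^2+\|h\|^2\big\}.
$$
Set $Q=q(\Lambda)$ and $F=f(\Lambda)$, and let $\Pi_0$ project onto the closed span of $\{u_j:j>r\}$.

*Step 1: pointwise bounds.* We claim that
$$
J_D\le2R+2Q+F/2,\qquad\|\Gamma\Lambda^{-1/2}\|^2\le R,\qquad\|\Pi_0V\Lambda^{1/2}\|^2\le2R+k^2. \tag{5}
$$

Take a singular value decomposition $W^*X=\sum_{i\le k}\sqrt{m_i}\,o_iz_i^\top$. Then $(m_i,o_i)$ are the eigenpairs of $\Lambda_0$, and
$$
Xz_i=\sqrt{m_i}\,Vo_i+E_i,\qquad E_i=(I-P)Xz_i.
$$
Since $PX$ vanishes on vectors orthogonal to the $z_i$, we have $\sum_i\|Xz_i\|^2=\operatorname{tr}(SP)+\sum_i\|E_i\|^2$. Ky Fan's inequality, $\sum_i\|Xz_i\|^2\le\sum_{i\le k}\lambda_i$, then gives $\sum_i\|E_i\|^2\le R$. With $\tau_i=1/m_i$,
$$
\sum_i\{\lambda_i-\langle Xz_i,K_{\tau_i}Xz_i\rangle\}
=R-\sum_i\|E_i\|^2+\sum_i\langle Xz_i,(I-K_{\tau_i})Xz_i\rangle
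\le R+\sum_i\|E_i\|^2+2q(\Lambda_0).
$$
As $\Lambda_0\preceq\Lambda$, the first claim follows.

Next, $\Gamma o_i=\sqrt{m_i}E_i$. Thus $\Gamma=E\Lambda_0^{1/2}$, where $Eo_i=E_i$. The second claim follows from $\|\Lambda_0^{1/2}\Lambda^{-1/2}\|_{\rm op}\le1$.

Finally, $V\Lambda V^*=P(S+kI)P$, and $\Pi_0u_j=0$ for $j\le k$. Hence
$$
\|\Pi_0V\Lambda^{1/2}\|^2=\sum_j(\lambda_j+k)\|\Pi_0Pu_j\|^2
\le\sum_{j\le k}(\lambda_j-\lambda_k)\|(I-P)u_j\|^2+\lambda_k\sum_{j>r}\|Pu_j\|^2+k^2.
$$
For $j>r$ we have $\lambda_k\le2(\lambda_k-\lambda_j)$, so (2) gives the third claim.

*Step 2: a vector field.* In Steps 2 and 3, suppose that the space is $\mathbb R^m$ with $m\ge k+2$, and that $\Sigma$ is invertible. Fix an orthogonal projection $\Pi$. On matrices $V$ of rank $k$, define smooth maps $\Omega$ and $\Psi$ by
$$
\Omega+\Sigma\Omega\Lambda=\Pi V,\qquad\Psi=\Pi V-\Omega.
$$
We have $\Psi(VO)=\Psi(V)O$ for orthogonal $O$. To compute the divergence at a given point, we may therefore rotate the columns so that $\Lambda=\operatorname{diag}(t_i^2)$ there. Write $K_i=K_{1/t_i^2}$, and let subscripts on $V,W,\Gamma,\Omega,\Psi$ denote columns. Then $\Psi_i=K_i\Pi V_i$ and $\Omega_i=(I-K_i)\Pi V_i$. Put
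$$
\bar V_i=t_iV_i,\qquad\bar\Omega_i=t_i\Omega_i,\qquad\bar W_i=W_i/t_i,\qquad\bar\Gamma_i=\Gamma_i/t_i.
$$

Differentiating the equation for $\Omega$, and using $(I-K_i)\Sigma=t_i^{-2}K_i$, gives
$$
\delta\Psi_i=K_i\Pi\,\delta V_i+t_i^{-2}\sum_lK_i\Omega_l\,\delta\Lambda_{li}.
$$
Also $\delta W=(I-P)\,\delta V\,W^*W-W\,\delta V^*\,W$. Hence $\delta\Lambda=N+N^\top$, with $N=W^*W\,\delta V^*\,\Gamma-W^*\,\delta V\,\Lambda$. If only column $i$ is perturbed, by $x$, this reads
$$
\delta\Lambda_{li}=\big\langle x,\ -t_i^2(1+\mathbf 1_{l=i})W_l+\langle W_l,W_i\rangle\Gamma_i+\|W_i\|^2\Gamma_l\big\rangle.
$$
Taking traces, $\operatorname{div}\Psi=\sum_i\operatorname{tr}(K_i\Pi)+\rho$, where
$$
\rho=\sum_{i,l}\big\langle K_i\bar\Omega_l,\ -(1+\mathbf 1_{l=i})\bar W_l+\langle\bar W_l,\bar W_i\rangle\bar\Gamma_i+\|\bar W_i\|^2\bar\Gamma_l\big\rangle.
$$

The shift by $kI$ in $\Lambda$ controls this remainder. From $\Lambda\succeq kW^*W$ we get $\bar W^*\bar W\preceq I/k$, and so $\|\bar W\|\le1$. By Cauchy–Schwarz, the three parts of $\rho$ are at most $(k+1)\|\bar\Omega\|$, $\|\bar\Omega\|\|\bar\Gamma\|$ and $\|\bar\Omega\|\|\bar\Gamma\|$ in absolute value. By (5), $\|\bar\Gamma\|\le\sqrt R$. Thus
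$$
|\rho|\le\|\bar\Omega\|\,(2k+2\sqrt R). \tag{6}
$$

*Step 3: integration by parts.* The gradient of $\operatorname{tr}(SP)$ in $V$ is $2\Gamma$, so the log-density of $V$ has gradient $2\Gamma-\Sigma^{-1}V$. Integration by parts gives $\mathbb E\operatorname{div}\Psi=\mathbb E\langle\Sigma^{-1}V-2\Gamma,\Psi\rangle$, that is,
$$
\mathbb E\Big[\sum_i\operatorname{tr}(K_i\Pi)+\rho\Big]
=\mathbb E\sum_i\Big[\langle(I-K_i)\bar V_i,\Pi\bar V_i\rangle-2\langle\bar\Gamma_i,K_i\Pi\bar V_i\rangle\Big]. \tag{7}
$$

To justify (7), note that $\|\bar V\|^2\le\operatorname{tr}S+k^2$, so all its integrands are bounded. Let $s$ be the least singular value of $V$, and multiply $\Psi$ by the Lipschitz cutoff $\min\{1,(s/\eta-1)_+\}$. If $s\le2\eta$, some column lies within $2\eta\sqrt k$ of the span of the others. This has probability $O(\eta^{m-k+1})=O(\eta^3)$. Since $\|\Psi\|\le\|V\|$, the term containing the gradient of the cutoff is $O(\eta^{-1}\eta^{3/2})$ by Cauchy–Schwarz. Letting $\eta\to0$ proves (7).

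Put $x^2=\mathbb EQ$, $y=\mathbb EF$ and $a^2=2\mathbb ER+k^2$. These are finite, and
$$
\mathbb E(2k+4\sqrt R)^2\le12a^2\le(3.5a)^2.
$$

First take $\Pi=I$. Then $\|\bar\Omega\|^2\le Q$. Since $\bar\Gamma_i\perp\bar V_i$, we also have $\langle\bar\Gamma_i,K_i\bar V_i\rangle=-\langle\bar\Gamma_i,\bar\Omega_i\rangle$. So (6) and (7) yield
$$
x^2\le y+\mathbb E\big[\sqrt Q\,(2k+4\sqrt R)\big]\le y+3.5ax.
$$

Next take $\Pi=\Pi_0$. Then $\sum_i\operatorname{tr}(K_i\Pi)\ge F-kr$, and $\|\bar\Omega\|^2\le\|\Pi_0\bar V\|^2\le2R+k^2$ by (5). Hence
$$
y\le kr+\mathbb E\big[\sqrt{2R+k^2}\,(\sqrt Q+2k+4\sqrt R)\big]\le kr+ax+3.5a^2.
$$

Substitute the second inequality into the first and use $4.5ax\le x^2/2+10.125a^2$. Then use $ax\le(a^2+x^2)/2$ in the second. We obtain
$$
\mathbb EQ\le2kr+28a^2,\qquad\mathbb EF\le2kr+18a^2. \tag{8}
$$

*Step 4: the general case.* Choose projections $\Theta_m$ of rank $m$ that increase to $I$ and whose ranges contain the records for large $m$. Before tilting, put $V^{(m)}=\Theta_mV+G_m/m$, where $G_m$ is independent of $V$ and has independent standard Gaussian columns in the range of $\Theta_m$. The covariance $\Theta_m\Sigma\Theta_m+m^{-2}\Theta_m$ is invertible on that range, so (8) applies to it.

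These covariances converge to $\Sigma$ in trace norm, and $V^{(m)}\to V$ almost surely along a subsequence. The quantities $R,Q,F$ are continuous in $(V,\Sigma)$ when $V$ has rank $k$, and $R$ is bounded. Dominated convergence for $Z$ and $\mathbb ER$, and Fatou's lemma for $\mathbb EQ$ and $\mathbb EF$, give (8) for $\Sigma$.

Now take expectations in the first inequality of (5). Since $r\ge k$,
$$
J_D\le2\mathbb ER+5kr+65a^2\le132\,\mathbb ER+70kr\le140\,(\mathbb ER+kr/2).
$$
This is the bound on the mean.

For the tail, return to general $\epsilon$. By Jensen's inequality,
$$
\mathbb E_\epsilon e^{-\epsilon R/2}=\frac{Z(2\epsilon)}{Z(\epsilon)}=\frac1{\mathbb E_{2\epsilon}e^{\epsilon R/2}}\le\exp\Big(-\frac\epsilon2\mathbb E_{2\epsilon}R\Big).
$$
Doubling the budget reduces $J_D$ by a factor of at most two, so $\mathbb E_{2\epsilon}R\ge J_D/280-kr/\epsilon$. Markov's inequality completes the proof. ∎

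**Example 3.4.** Let $\Sigma$ project onto an $m$-dimensional space containing the records, so that $\nu_\Sigma$ is uniform. Ky Fan's inequality gives $J_D=\sum_{i\le k}\min(\lambda_i,m/\epsilon)$. If also $S=\lambda\Sigma$ with $\lambda\ge m/\epsilon$, then $R=0$ almost surely while $J_D=kr/\epsilon$. An additive term of order $kr/\epsilon$ is therefore necessary in Theorem 3.3.

For one component, the upper bound has the correct leading constant after averaging over the budget, up to the truncation and logarithmic term below.

**Theorem 3.5** (One component). *Let $k=1$ and $\epsilon\lambda_1\ge8$. For every $\Sigma$,*
$$
\min\Big(J_L,\frac{\lambda_1}2\Big)-\frac{8\operatorname{tr}S}{\lambda_1}\,\frac{\log(\epsilon\lambda_1)}\epsilon\ \le\ \frac1\epsilon\int_0^\epsilon\mathbb E_{\epsilon'}R\,d\epsilon'\ \le\ J_L.
$$

*Proof.* By (4) and Theorem 3.2, only an upper bound on $Z$ is needed. Let $\epsilon=2$, so that $\lambda_1\ge4$. Put $\kappa=\operatorname{tr}S/\lambda_1$, $Y=\operatorname{tr}(SP)$ and $\theta(\tau)=\|X^*K_\tau X\|_{\rm op}$. Then
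$$
J_L=\inf_\tau\{\lambda_1-\theta(\tau)+L(\tau)/2\}.
$$
Since $V$ lies in the closure of the range of $\Sigma$, we have $Y\le\theta(0+)$ almost surely.

Take $y\in[\lambda_1/2,\lambda_1]$ with $\nu_\Sigma(Y\ge y)>0$. By continuity there is a $\tau$ with $\theta(\tau)=y-1$. The event $Y\ge y$ implies
$$
\exp\{(\langle V,SV\rangle/y-\|V\|^2)/(2\tau)\}\ge1.
$$
Weighting $N(0,\Sigma)$ by $e^{-\|V\|^2/(2\tau)}$ produces $e^{-L(\tau)/2}$ times the law $N(0,\tau K_\tau)$. Therefore
$$
\nu_\Sigma(Y\ge y)\le e^{-L(\tau)/2}\det(I-X^*K_\tau X/y)^{-1/2}\le e^{-L(\tau)/2}\lambda_1^{2\kappa}.
$$
The last step uses $-\log(1-v)\le v\log y/(1-1/y)$ on $[0,1-1/y]$, together with $y-1\ge\lambda_1/4$. It follows that $e^{y-\lambda_1}\nu_\Sigma(Y\ge y)\le e^{1-J_L}\lambda_1^{2\kappa}$. Hence
$$
Z\le e^{-\lambda_1/2}+\int_{\lambda_1/2}^{\lambda_1}e^{y-\lambda_1}\nu_\Sigma(Y\ge y)\,dy\le\lambda_1^{4\kappa}e^{-\min(J_L,\lambda_1/2)}.\qquad∎
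$$

## 4 Choosing the Covariance Operator

We use two simple bounds on the oracle criteria. Taking the $z_i$ to be the right singular vectors of $X$ gives
$$
J_L\le\sum_{i\le k}\inf_\tau\big\{\lambda_i\langle u_i,(I-K_\tau)u_i\rangle+L(\tau)/\epsilon\big\}. \tag{9}
$$
In the other direction, for every $\tau_0>0$,
$$
J_D\ge\min\Big\{\frac{\lambda_1\tau_0}{\sigma_1+\tau_0},\ \frac{D(\tau_0)}\epsilon\Big\}. \tag{10}
$$
Indeed, either some $\tau_i\le\tau_0$, or every $K_{\tau_i}$ has operator norm at most $\sigma_1/(\sigma_1+\tau_0)$. In both cases (10) follows from Ky Fan's inequality.

### 4.1 What the mechanism tunes

**Corollary 4.1** (Self-tuning). *Suppose $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1$. There is a constant $C$, depending only on $\Sigma$, such that for all $k$, $\epsilon$ and $X$ with $\lambda_k>0$,*
$$
J_D/140-kr/\epsilon\le\mathbb ER\le CJ_D.
$$
*If $\sum_jj^{2\beta_i}\langle u_i,e_j\rangle^2\le B_i^2$ with $0<\beta_i\le\alpha/2$, and $u_i$ lies in the closed span of the $e_j$, for each $i\le k$, then*
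$$
\mathbb ER\le J_L\le\frac C\epsilon\sum_{i\le k}(B_i^2\epsilon\lambda_i)^{1/(2\beta_i+1)}.
$$

*Proof.* Comparison with an integral gives $L(\tau)\le C\tau^{-1/\alpha}$ for all $\tau$. For $\tau\le\sigma_1$ we have $D(\tau)\ge\frac12\#\{j:\sigma_j\ge\tau\}\ge c\tau^{-1/\alpha}$. For $\tau>\sigma_1$ we have $L(\tau)\le\operatorname{tr}\Sigma/\tau\le2D(\tau)$. Thus $J_L\le CJ_D$, and Theorems 3.2 and 3.3 give the first claim.

For $\tau=m^{-\alpha}$ with real $m>0$,
$$
\langle u_i,(I-K_\tau)u_i\rangle\le C\sum_j\min\{1,(j/m)^\alpha\}\langle u_i,e_j\rangle^2\le CB_i^2m^{-2\beta_i}. \tag{11}
$$
Take $m=(B_i^2\epsilon\lambda_i)^{1/(2\beta_i+1)}$ in (9). ∎

Each component thus receives the rate appropriate to its own eigenvalue and smoothness, although the mechanism is told neither.

**Remark 4.2.** The measure $\nu_\Sigma$ does not change when $\Sigma$ is rescaled. The sampler in Section 5 of Awan et al. (2019) does depend on the scale, because it targets a different law. In $\mathbb R^m$, write $V=UT^{1/2}$ with $U^\top U=I$. Under the tilted law, $U$ given $T$ has density proportional to
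$$
\exp\{\tfrac\epsilon2\operatorname{tr}(U^\top SU)-\tfrac12\operatorname{tr}(TU^\top\Sigma^{-1}U)\},
$$
and $T$ given $U$ is Wishart with $m$ degrees of freedom and scale $(U^\top\Sigma^{-1}U)^{-1}$. Their sampler draws from the first conditional law with $T$ frozen at $\epsilon I$. That release is still private, but its smoothing level is fixed. The results of Sections 3 and 4 concern (1), in which $T$ is free.

**Corollary 4.3** (No central limit theorem). *Fix $k$, $\epsilon$, $\gamma>0$ and a covariance $\Sigma$ of infinite rank. Along every sequence of databases with $\lambda_k\ge\gamma n$, we have $nd^2\to\infty$ in probability. If $\sigma_j\asymp j^{-\alpha}$, then $d^2\ge cn^{-\alpha/(\alpha+1)}$ with probability tending to one, for some $c>0$.*

*Proof.* Here $r\le2/\gamma$, and $R\le nd^2$ by (3). Since $D(0+)=\infty$, taking $\tau_0=n^{-1/2}$ in (10) shows that $J_D\to\infty$. In the polynomial case, $\tau_0=n^{-\alpha/(\alpha+1)}$ gives $J_D\ge cn^{1/(\alpha+1)}$. Apply the tail bound of Theorem 3.3 with $t=\epsilon J_D/1120$. ∎

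For instance, the spectrum $\sigma_j=j^{-3}$ of Awan et al. (2019), used in (1) without truncation, gives squared error of order at least $n^{-3/4}$ however smooth the data are.

### 4.2 What no covariance achieves

Fix $k$ and $0<\gamma\le1/(8k)$. For $\mathcal C\subset\mathscr P_k$, let $\mathcal D_n(\mathcal C)$ consist of the databases with $\lambda_k-\lambda_{k+1}\ge\gamma n$ and $\hat P\in\mathcal C$. The *risk on $\mathcal C$* of a mechanism is the supremum over $\mathcal D_n(\mathcal C)$ of the mean of $d^2$. Implied constants may depend on $k$, $\gamma$ and $\mathcal C$.

Let $N(\delta)$ be the least number of $d$-balls of radius $\delta$, centered in $\mathcal C$, that cover $\mathcal C$. For real $m\ge0$, define the Kolmogorov width
$$
w_m=\inf_{\operatorname{rank}\Pi\le m}\ \sup_{P\in\mathcal C}\|(I-\Pi)P\|,
$$
where $\Pi$ ranges over orthogonal projections.

**Example 4.4.** Let $k=1$, and identify a projection with a unit vector $u$ in its range. Given an orthonormal basis $\phi_j$, the Sobolev class $\mathcal S_\beta$ is defined by $\sum_jj^{2\beta}\langle u,\phi_j\rangle^2\le2$. In $L^2[0,1]$, the class $\mathcal B$ consists of the $u$ with total variation at most $4$. Then
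$$
\mathcal S_\beta:\ \ w_m\asymp m^{-\beta},\ \ \log N(\delta)\asymp\delta^{-1/\beta};\qquad\quad
\mathcal B:\ \ w_m\asymp m^{-1/2},\ \ \log N(\delta)\asymp\delta^{-1}.
$$

For the upper bounds on widths, truncate the series, or average over $m$ equal intervals. The upper bounds on entropy follow from $d\le\|u-u'\|$ and two classical estimates. A Sobolev ellipsoid has entropy $O(\delta^{-1/\beta})$ (Carl and Stephani, 1990), and uniformly bounded monotone functions have $L^2$ entropy $O(1/\delta)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Each $u\in\mathcal B$ is a difference of two such functions.

For the lower bounds, take a unit vector $e$ and orthogonal vectors $h_1,\dots,h_M\perp e$ of norm $a\le1$.

- If the class contains the lines through all $e+h_j$, then $w_{M/2-1}^2\ge a^2/4$. To see this, adjoin $e$ to the approximating space. The average squared distance of the $h_j$ from the enlarged space is at least $a^2/2$.
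- If it contains the lines through all $e+\sum_j\pm h_j$, with $Ma^2\le1$ and $M\ge8$, then it contains at least $2^{M/8}$ points with pairwise $d^2\ge Ma^2/8$. This uses the Varshamov–Gilbert bound, which supplies that many sign vectors at Hamming distance at least $M/8$.

For $\mathcal S_\beta$, take $e=\phi_1$ and $h_j=a\phi_{j+1}$, with $a^2=(M+1)^{-2\beta}$ and $a^2=(M+1)^{-2\beta}/M$ respectively. For $\mathcal B$, take $e=1$ and let $h_j$ have opposite constant values on the two halves of the $j$th of $M$ equal intervals, vanishing elsewhere. Use heights $1$ and $1/M$ respectively.

**Lemma 4.5.** *Suppose that for each $P\in\mathcal C$ there is a $\tau$ with $D(\tau)\le m/2$ and $\operatorname{tr}((I-K_\tau)P)\le b$. Then $w_m^2\le2b$.*

*Proof.* Let $\Pi$ project onto the leading $\lfloor m\rfloor$ eigenvectors of $\Sigma$. For each such $\tau$, at most $m$ eigenvalues are at least $\tau$. Hence $I-K_\tau\succeq(I-\Pi)/2$. ∎

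**Theorem 4.6** (The best covariance). *Suppose $w_m\asymp m^{-s}$ as $m\to\infty$, with $s>0$. For $\epsilon\le1$ and $n\epsilon$ large, the infimum over $\Sigma$ of the risk of (1) on $\mathcal C$ has order $(n\epsilon)^{-2s/(2s+1)}$. The lower bound allows $\Sigma$ to depend on $n$ and $\epsilon$, and a single $\Sigma$ attains the rate.*

*Proof.* Let $\rho$ be the risk for a given $\Sigma$. Put $\lambda=\lfloor n/k\rfloor$ and $\eta=140(\rho+k^2/(\lambda\epsilon))$. For $P\in\mathcal C$, take $\lambda$ copies of an orthonormal basis of its range and pad with zeros. This database is in $\mathcal D_n(\mathcal C)$, and has $S=\lambda P$ and $r=k$. Theorem 3.3 gives $J_D\le\lambda\eta$.

Choose $z_i,\tau_i$ at which the criterion is at most $2\lambda\eta$, and let $\tau=\min_i\tau_i$. Since $\sum_i\langle Xz_i,K_{\tau_i}Xz_i\rangle\le\operatorname{tr}(K_\tau S)$, we obtain
$$
\operatorname{tr}((I-K_\tau)P)\le2\eta,\qquad D(\tau)\le2n\epsilon\eta.
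$$
Lemma 4.5 gives $w_{4n\epsilon\eta}^2\le4\eta$. As $n\epsilon\eta\ge1$, this implies $\eta\gtrsim(n\epsilon)^{-2s/(2s+1)}$. The term $k^2/(\lambda\epsilon)$ is of smaller order, which proves the lower bound.

For the upper bound, apply Gram–Schmidt to nearly optimal spaces of dimensions $1,2,4,\dots$ in turn. This gives an orthonormal sequence $e_j$ such that every unit vector in the range of a member of $\mathcal C$ lies within $O(m^{-s})$ of the span of $e_1,\dots,e_m$. Let $\Sigma$ have these eigenvectors, with eigenvalues $j^{-\alpha}$ and $\alpha=2s+1$. Summing the middle expression of (11) over dyadic blocks bounds it by $O(m^{-2s})$. By Theorem 3.2, (9) and (3), the risk is $O(m^{-2s}+m/(n\epsilon))$. Optimize over $m$. ∎

On $\mathcal S_\beta$ the best rate is thus $n^{-2\beta/(2\beta+1)}$ for fixed $\epsilon$. By Corollary 4.1, one covariance attains it for all $\beta$ in any given bounded interval. No covariance attains it for all $\beta$, whatever its eigenvectors.

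**Theorem 4.7** (Optimality forces saturation). *Let $k=1$, and fix $\epsilon$ and $\Sigma$. Suppose that for some $\beta>0$ the risk of (1) on $\mathcal S_\beta$ is $O(n^{-2\beta/(2\beta+1)})$. Then there is an $\eta>0$ such that $\mathbb Ed^2\ge n^{-1+\eta}$ for all large $n$ and every database with $\lambda_1\ge\gamma n$. In particular, $\Sigma$ is polynomially suboptimal on $\mathcal S_{\beta'}$ for all large $\beta'$.*

*Proof.* For $u\in\mathcal S_\beta$, let $Z_n$ be the normalizing constant for $n$ copies of $u$. Put $m=n^{1/(2\beta+1)}$ and $b_u(\tau)=\langle u,(I-K_\tau)u\rangle$. By Jensen's inequality, $\log(Z_n/Z_{n+1})$ is at most $\epsilon/2$ times the risk at sample size $n$. Summing gives $-\log Z_n=O(m)$, uniformly in $u$. By (4) and Theorem 3.5,
$$
J_L=\inf_\tau\{nb_u(\tau)+L(\tau)/\epsilon\}=O(m).
$$
So for large $n$, each $u$ has a $\tau_u$ with $b_u(\tau_u)\le Cm^{-2\beta}$ and $L(\tau_u)\le Cm$. Letting $n\to\infty$ shows that every $u\in\mathcal S_\beta$ is orthogonal to the kernel of $\Sigma$. Thus $\Sigma$ is injective and $L(0+)=\infty$.

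Given a small $\tau$, take the largest $n$ with $Cm\le L(\tau)$. Then $\tau\le\tau_u$, so $b_u(\tau)\lesssim L(\tau)^{-2\beta}$ for every $u\in\mathcal S_\beta$. Lemma 4.5 and Example 4.4 give $(1+2D(\tau))^{-2\beta}\lesssim L(\tau)^{-2\beta}$. Hence $D(\tau)\ge cL(\tau)$ for all small $\tau$, with $c>0$.

Now $D(\tau)=-\tau L'(\tau)$. Integrating gives $L(\tau)\gtrsim\tau^{-c}$, and so $D(\tau)\gtrsim\tau^{-c}$. Taking $\tau_0=n^{-1/(1+c)}$ in (10) gives $J_D\gtrsim n^{c/(1+c)}$ whenever $\lambda_1\ge\gamma n$. Theorem 3.3 and (3) prove the claim for any $\eta<c/(1+c)$. ∎

**Remark 4.8.** A logarithmic loss avoids this obstruction. Take $e_j=\phi_j$, $\sigma_j=e^{-\log^2j}$ and $\tau=\sigma_m$. Then $\sigma_j/\tau\le(m/j)^{2\log m}$ for all $j$, and $\sigma_j/\tau\ge(m/j)^{\log m}$ for $j\le m$. Hence $L(\tau)=O(m\log m)$, and $b_u(\tau)\le2m^{-2\beta}$ once $\log m\ge2\beta$. By (9), the risk on every $\mathcal S_\beta$ is $O((\log n/n)^{2\beta/(2\beta+1)})$ for fixed $\epsilon$.

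## 5 FPCA continued: Other Base Measures and Objectives

We now separate the cost of the Gaussian base measure from the cost of the objective. For the upper bounds we replace the lost variance by its steepest slope,
$$
g_X(P)=\sup_{P'\ne P}\frac{[\operatorname{tr}S(P'-P)]_+}{d(P,P')}.
$$
This is a global version of the gradient norm of Reimherr and Awan (2019), and resembles the normalized scores of Raskhodnikova and Smith (2016). Unlike the gradient, it does not vanish at suboptimal eigenspaces.

**Proposition 5.1.** *For any probability measure $\nu$ on $\mathscr P_k$, the mechanism with $\nu$-density proportional to $e^{-\epsilon g_X/4}$ satisfies $\epsilon$-DP. If $\lambda_k-\lambda_{k+1}\ge\gamma n$, then for all $\delta,t>0$, with probability at least $1-e^{-t}$,*
$$
\gamma d\le3\delta+\frac4{n\epsilon}\Big\{\log\frac1{\nu(d\le\delta)}+t\Big\}.
$$

*Proof.* The function $g_X$ is lower semicontinuous, hence measurable. For adjacent databases $\|S-S'\|\le\sqrt2$, so $g_X$ changes by at most $2$. It is bounded by $\sqrt2\|S\|$, and Proposition 2.2 gives privacy.

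By (2), $\sqrt{R(P)}=\big\||S-\lambda_kI|^{1/2}(P-\hat P)\big\|$. This is $\sqrt{2\lambda_1}$-Lipschitz with respect to $d$. Using (3),
$$
R(P)-R(P')\le2\sqrt{R(P)}\sqrt{2\lambda_1}\,d(P,P')\le3n\,d(P,\hat P)\,d(P,P').
$$
Thus $g_X\le3nd$. Taking $P'=\hat P$ gives $g_X\ge\gamma nd$. The normalizing constant is therefore at least $e^{-3n\epsilon\delta/4}\nu(d\le\delta)$. Its reciprocal is the mean of $e^{\epsilon g_X/4}$, so Markov's inequality gives the claim. ∎

**Theorem 5.2.** *Suppose $\log N(\delta)\asymp\delta^{-1/\beta}$ as $\delta\to0$, with $\beta>0$. Let $\epsilon\le1$ and let $n\epsilon$ be large.*

1. *If $\nu_\Sigma$ in (1) may be replaced by any data-independent probability measure, the optimal risk on $\mathcal C$ has order $(n\epsilon)^{-2\beta/(2\beta+1)}$.*
2. *Among all $\epsilon$-DP mechanisms, the optimal risk on $\mathcal C$ has order $(n\epsilon)^{-2\beta/(\beta+1)}$.*

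*Proof.* For the upper bounds, let $\nu$ be uniform on a minimal $\delta$-net. In part 1, (3) and (4) bound the risk by $O(\delta^2+\delta^{-1/\beta}/(n\epsilon))$. In part 2, Proposition 5.1 bounds its square root by $O(\delta+\delta^{-1/\beta}/(n\epsilon))$. Optimize over $\delta$.

For the lower bounds, fix $b$ so large that $N(2\delta)/N(b\delta)\ge\exp(c\delta^{-1/\beta})$ for small $\delta$. A maximal subset of $\mathcal C$ with pairwise distances exceeding $2\delta$ has at least $N(2\delta)$ points. Hence some $M\ge\exp(c\delta^{-1/\beta})$ of them, say $P_1,\dots,P_M$, lie within $b\delta$ of one projection $P_0$. The balls $B_j$ of radius $\delta$ around them are disjoint. It suffices to find a database in $\mathcal D_n(\mathcal C)$ with $\hat P=P_j$ on which $B_j$ has probability at most $1/2$.

In part 1, choose $j$ minimizing $\nu(B_j)$, and take $S=\lfloor n/k\rfloor P_j$. On every $B_l$ we have $R\le n(2b+1)^2\delta^2$. Thus
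$$
\mu_X(B_j)\le M^{-1}\exp\{n\epsilon(2b+1)^2\delta^2/2\}.
$$
This is at most $1/2$ when $\delta$ is a small multiple of $(n\epsilon)^{-\beta/(2\beta+1)}$.

In part 2, let $\lambda=\lfloor n/(2k)\rfloor$. Take a database $X^0$ with $S=\lambda P_0$ and at least $n/2$ zero records. Put $A_j=P_j-P_0$. Its positive part has rank at most $k$, and $\|A_j\|_{\rm op}\le2b\delta\le1/2$ for small $\delta$. Replacing at most $k+2bn\delta\le n/2$ zero records by eigenvectors of $A_j$, scaled to lie in the unit ball, gives a database $X^j$ with
$$
S=\lambda P_0+2\lambda(A_j)_+=\lambda(P_j+|A_j|).
$$
Since $P_jA_j^2=P_j-P_jP_0P_j=A_j^2P_j$, the operator $|A_j|$ commutes with $P_j$. So $X^j$ has $\hat P=P_j$ and eigengap at least $\lambda/2\ge\gamma n$.

Applying Definition 2.1 once for each replaced record, and using $\sum_j\mu_{X^0}(B_j)\le1$, gives
$$
\min_j\mu_{X^j}(B_j)\le M^{-1}\exp(k+2bn\epsilon\delta).
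$$
This is at most $1/2$ when $\delta$ is a small multiple of $(n\epsilon)^{-\beta/(\beta+1)}$. ∎

Theorems 4.6 and 5.2, with Example 4.4, prove the table in Section 1. On Sobolev classes, the optimal private rate is also attained with $\nu_\Sigma$ itself, without knowledge of $\beta$ or of the eigengap.

**Corollary 5.3** (Negligible noise). *Let $\Sigma$ be injective with $\sigma_j\asymp j^{-\alpha}$, $\alpha>1$, and use $\nu=\nu_\Sigma$ in Proposition 5.1. Suppose $n\epsilon\ge1$, $\lambda_k-\lambda_{k+1}\ge\gamma n$, and $\sum_jj^{2\beta}\langle u_i,e_j\rangle^2\le B^2$ for $i\le k$, where $0<\beta\le\alpha/2$. Then the mean of $d^2$ is at most $C(n\epsilon)^{-2\beta/(\beta+1)}$, with $C$ depending only on $\Sigma,k,\gamma,\beta,B$. For fixed $\epsilon$ and $\beta>1$, this is $o(1/n)$.*

*Proof.* Put $m=(n\epsilon)^{1/(\beta+1)}$. Apply Theorem 3.2 and Corollary 4.1 to the database $(u_1,\dots,u_k)$ with budget $2m^{2\beta+1}$. This gives
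$$
\int\exp(-m^{2\beta+1}d^2)\,d\nu_\Sigma\ge e^{-C_1m}.
$$
Let $\delta^2=(C_1m+\log2)/m^{2\beta+1}$. The region $d>\delta$ contributes at most $e^{-C_1m}/2$ to the integral, so $\nu_\Sigma(d\le\delta)\ge e^{-C_1m}/2$. Both $\delta$ and $m/(n\epsilon)$ are $O(m^{-\beta})$. Integrate the tail bound of Proposition 5.1. ∎

## 6 Discussion

The tuning question of Awan et al. (2019) has two parts. The scale of $\Sigma$ need not be learned: with polynomially decaying eigenvalues, (1) already competes with an oracle that smooths each component separately. The shape of $\Sigma$ does matter, but on the classes of Theorem 4.6 it cannot improve on approximation by linear spaces. Further gains require another base measure or another objective, and for bounded variation each change improves the exponent.

Some questions remain. For rapidly decaying spectra, $J_D$ and $J_L$ can have different orders, and Theorem 3.5 addresses this gap only for $k=1$ and on average over the budget. We have not optimized the constant $140$. Finally, Section 5 concerns accuracy only, and we do not give an efficient sampler for the mechanism of Proposition 5.1.
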